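# A SHORT PROOF OF A POSTERIOR CONVERGENCE RATE FOR IMPULSE RESPONSE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** McVinish, Braslavsky and Mengersen gave a posterior convergence rate for a linear system with bounded input and a Gaussian sieve prior. It applies when the true impulse response has polynomially decaying tails and is dominated in absolute value by a multiple of the prior standard deviations. This paper derives the rate from Hölder's inequality and one lower bound on the marginal likelihood, used twice. For a known noise density satisfying a moment condition, which includes the Gaussian and Laplace cases, no tests, coverings or truncations are needed and the convergence is almost sure. Two supplements treat regular noise families with an unknown parameter, and known densities satisfying only a Kullback–Leibler bound.

**Keywords:** Non-parametric identification, Posterior consistency, Sieve priors, Hellinger distance, Hölder's inequality

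## 1. INTRODUCTION

A posterior distribution is useful as a description of model error only if it gathers around the true system as data accumulate. McVinish *et al.* (2006) studied this question for a prior on finite impulse responses of random length. Their Theorem 1 gives the rate $n^{-\beta/(1+2\beta)}\log n$ in average Hellinger distance, where $\beta$ measures the decay of the true impulse response.

Their proof checks the hypotheses of a general theorem of Ghosal and van der Vaart (2007), which rests on tests and covering numbers. Tests can be avoided by martingale arguments (Walker, 2004; Walker *et al.*, 2007) or by information inequalities (Zhang, 2006), but these methods still cover the parameter space by small sets. The covering can be dropped if the likelihood is raised to a power below one (Walker and Hjort, 2001; Bhattacharya *et al.*, 2019), at the price of changing the posterior.

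The aim here is a direct proof for the ordinary posterior. The marginal likelihood is usually bounded below by the contribution of a neighbourhood of the truth. Using the same bound at each competing system removes the need for a covering.

Two points in the original statement have to be made precise. First, it lists no conditions on the noise. It is proved for Gaussian noise of known variance, and asserted in a remark for Laplace noise and suitably smooth densities. Explicit conditions are given below, and they include Gaussian and Laplace noise of known or unknown scale. Second, its assumption on the ratios $g_j/\sigma_j$ must be read with an absolute value. Section 5 shows that the conclusion can fail otherwise.

## 2. PRELIMINARIES

The observations are

$$y(t)=\sum_{j=0}^{\infty}g_ju_{t-j}+e(t),\qquad t=1,\dots,n, \tag{1}$$

where $g\in\ell_1$, the input is known with $|u_t|\le U$, and the $e(t)$ are independent with a common positive density $p$. Except in Section 3.3, $p$ is known.

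For an impulse response $f$, write $p_{f,t}$ for the density of $y(t)$ and $p_f=\prod_t p_{f,t}$ for the joint density. A prior $\pi$ gives the posterior and marginal likelihood

$$\Pi(\mathcal A\mid y)=\int_{\mathcal A}\frac{p_f(y)}{m(y)}\,\pi(df),\qquad m(y)=\int p_f(y)\,\pi(df). \tag{2}$$

With $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, systems are compared by

$$d_n^2(f,g)=n^{-1}\sum_{t=1}^n h^2(p_{f,t},p_{g,t}). \tag{3}$$

By independence, their affinity satisfies

$$\rho(f,g):=\int\sqrt{p_fp_g}\,dy=\prod_{t=1}^n\left(1-\tfrac12h^2(p_{f,t},p_{g,t})\right)\le e^{-nd_n^2(f,g)/2}. \tag{4}$$

Expectation under the true system is denoted by $E$. Constants implied by $O(\cdot)$ depend only on the prior, the noise model, the true parameters and $U$. Throughout, $n$ is sufficiently large.

## 3. A DIRECT APPROACH

The noise condition is that, for some $L>0$,

$$\int\frac{p(x)^3}{p(x-a)^2}\,dx\le e^{La^2}\qquad\text{for }|a|\le 1/L. \tag{5}$$

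For Gaussian noise of variance $v$ the integral equals $e^{3a^2/v}$. For Laplace noise of unit scale it equals $\frac35e^{2|a|}+\frac25e^{-3|a|}=1+O(a^2)$. Thus (5) holds in both cases, at any scale.

### 3.1 The prior

The prior is that of McVinish *et al.* (2006). The order $K$ takes the value $k\ge1$ with probability

$$\pi_k\propto e^{-ck(\log k)^\psi},\qquad c>0,\quad 1<\psi<2.$$

Given $K$, the coefficients $f_0,\dots,f_K$ are independent with $f_j\sim N(0,\sigma_j^2)$, and all later coefficients vanish. Here $\sigma_j>0$ and $S=\sum_j\sigma_j<\infty$.

### 3.2 Consistency

**Theorem 1.** Take the model (1) with noise satisfying (5), and the prior of Section 3.1. Suppose that

(a) $\limsup_{j\to\infty}|g_j|/\sigma_j<\infty$,

(b) $\sum_{j>k}|g_j|\le Ck^{-\beta}$ for all $k\ge1$, where $C,\beta>0$.

Put $\delta_n=n^{-\beta/(1+2\beta)}(\log n)^{\psi/2}$. There is a constant $M$ such that, for all large $n$,

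$$E\,\Pi(d_n(f,g)>M\delta_n\mid y)\le e^{-n\delta_n^2}. \tag{6}$$

In particular, for $\epsilon_n=n^{-\beta/(1+2\beta)}\log n$ and any $R_n\to\infty$,

$$\Pi(d_n(f,g)>R_n\epsilon_n\mid y)\to0 \tag{7}$$

almost surely, and hence in probability.

PROOF. Set $r=n^{-\beta/(1+2\beta)}$, $s=\lceil nr^2\rceil$ and $T=n\delta_n^2$. Then $s^{-\beta}\le r$ and $s(\log n)^\psi=O(T)$. Define $I(f)=\int p_f^3/m^2\,dy$.

By (2), $E\,\Pi(\mathcal A\mid y)=\int_{\mathcal A}\int (p_fp_g/m)\,dy\,\pi(df)$. Factor the integrand as

$$\frac{p_fp_g}{m}=\left(\sqrt{p_fp_g}\right)^{1/2}\left(\frac{p_f^3}{m^2}\right)^{1/4}\left(\frac{p_g^3}{m^2}\right)^{1/4}.$$

Hölder's inequality in $y$, with exponents $2,4,4$, gives

$$E\,\Pi(\mathcal A\mid y)\le I(g)^{1/4}\int_{\mathcal A}\rho(f,g)^{1/2}I(f)^{1/4}\,\pi(df). \tag{8}$$

On $\mathcal A=\{d_n>M\delta_n\}$, (4) gives $\rho^{1/2}\le e^{-M^2T/4}$. So (6) holds for large $M$ provided that

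$$I(g)\le e^{O(T)}\qquad\text{and}\qquad\int I(f)^{1/4}\,\pi(df)\le e^{O(T)}. \tag{9}$$

Both bounds come from one estimate. Given $f$, an order $k$ and $0<\eta\le1$, let $B$ be the set of responses $f'$ of order $k$ with $|f_j'-f_j|\le\eta\sigma_j$ for $j\le k$. The standard normal density $\phi$ satisfies

$$\int_{-\eta}^{\eta}\phi(z+x)\,dx=\phi(z)\int_{-\eta}^{\eta}e^{-x^2/2}\cosh(zx)\,dx\ge\eta\,\phi(z),$$

and therefore

$$\pi(B)\ge w_k(f,\eta):=\pi_k\prod_{j=0}^k\eta\,\phi(f_j/\sigma_j). \tag{10}$$

Now $m$ is at least $\pi(B)$ times the prior average of $p_{f'}$ over $B$. By convexity of $x\mapsto x^{-2}$,

$$I(f)\le w_k(f,\eta)^{-2}\sup_{f'\in B}\int\frac{p_f^3}{p_{f'}^2}\,dy. \tag{11}$$

Take $\eta=r$ and suppose that $\sum_{j>k}|f_j|\le Cr$. The noise-free outputs of $f$ and $f'\in B$ then differ by at most $U(S+C)r$ at every time. The last integral is a product of $n$ integrals of the form (5), so

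$$I(f)\le e^{O(s)}\,w_k(f,r)^{-2}. \tag{12}$$

*For the first bound in (9)*, apply (12) to $g$ with $k=s$, as (b) permits. By (a), the numbers $\phi(g_j/\sigma_j)$ are bounded away from zero. Hence

$$-\log w_s(g,r)=O\left(s(\log s)^\psi+s\log n\right)=O(T).$$

*For the second bound in (9)*, apply (12) to each draw $f$ from the prior, with $k=K$. It remains to integrate $w_K^{-1/2}$. Since $\psi>1$ and $s\ge n^{1/(1+2\beta)}$, for large $n$

$$\pi_k\le n^{-6k}\qquad\text{for all }k>s. \tag{13}$$

Also $\int\sqrt\phi<3$. Thus for any $\eta\in[1/n,1]$, and in particular for $\eta=r$,

$$\begin{aligned}\int w_K(f,\eta)^{-1/2}\,\pi(df)&=\sum_{k\ge1}\sqrt{\pi_k}\left(\eta^{-1/2}\int\sqrt\phi\right)^{k+1}\\&\le\sum_{k\ge1}\sqrt{\pi_k}\,n^{2k}\le sn^{2s}+1\le e^{O(T)}.\end{aligned} \tag{14}$$

This proves (9), and so (6). The right side of (6) is summable in $n$, and $\delta_n=o(\epsilon_n)$ because $\psi<2$. Hence (7) holds almost surely. ∎

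**Remark 2.** Condition (5) is easy to check for other densities. Taylor's formula gives $e^{-2\lambda}+2e^\lambda-3\le3\lambda^2e^{2|\lambda|}$. So whenever $p(x)e^{\lambda(x)}$ is a probability density,

$$\int p\,e^{-2\lambda}\le1+3\int p\,\lambda^2e^{2|\lambda|}. \tag{15}$$

It follows that (5) holds if $|\log p(x-a)-\log p(x)|\le|a|H(x)$ for $|a|\le1$, where $\int p\,e^{\tau H}<\infty$ for some $\tau>0$. For logistic, Student and Cauchy noise, $H$ can be taken constant.

### 3.3 Unknown noise parameters

Let the noise have a positive density $p(x\mid\theta)$, with $\theta$ in an open set $\Theta\subset\mathbb R^q$ and true value $\theta_0$. Independently of $f$, give $\theta$ a prior $\nu$ whose density is continuous, and positive at $\theta_0$. Nothing is assumed about the tails of $\nu$.

Using the maximum norm, put $\Theta_i=\{\theta\in\Theta:i-1\le|\theta-\theta_0|<i\}$ for $i\ge1$. Call the family *regular* if the following hold for some $L\ge1$.

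(i) If $\theta\in\Theta_i$, $\theta'\in\Theta$, $0<\kappa\le1$ and $|a|,|\theta'-\theta|\le\kappa e^{-Li}$, then
$$\int\frac{p(x\mid\theta)^3}{p(x-a\mid\theta')^2}\,dx\le e^{L\kappa^2}.$$

(ii) If $\theta\in\Theta_i$ with $i>L$, then for every $a$,
$$\int\sqrt{p(x\mid\theta_0)\,p(x-a\mid\theta)}\,dx\le e^{-i/L}.$$

Condition (i) is the analogue of (5). Condition (ii) is empty when $\Theta$ is bounded and $L$ is large.

**Theorem 3.** Assume (a), (b), the priors above and a regular noise family. Then the conclusions of Theorem 1 hold for the joint posterior, where (3) uses $\theta$ in $p_{f,t}$ and $\theta_0$ in $p_{g,t}$.

The Gaussian and Laplace families, parametrized by the logarithm of the scale, are regular. For these families the conclusions also hold if both densities in (3) use $\theta_0$, or if both use $\theta$.

PROOF. Inequality (8) applies unchanged to pairs $(f,\theta)$. For $\theta\in\Theta_i$, take $\eta_i=re^{-Li}$ and replace $B$ by $B\times D_\theta$, where $D_\theta=\{\theta'\in\Theta:|\theta'-\theta|\le\eta_i\}$. Using (i) with $\kappa=O(r)$, the derivation of (12) gives

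$$I(f,\theta)\le e^{O(s)}\left[w_k(f,\eta_i)\,\nu(D_\theta)\right]^{-2}.$$

This holds for draws from the prior with $k=K$, and for $(g,\theta_0)$ with $k=s$ and $i=1$. As $\nu(D_{\theta_0})$ is at least a constant times $r^q$, again $I(g,\theta_0)\le e^{O(T)}$.

Split $\Theta_i$ into at most $(3i/\eta_i)^q$ sets $Q$ of diameter at most $\eta_i$. On each, $\nu(D_\theta)\ge\nu(Q)$, so $\int_Q\nu(D_\theta)^{-1/2}\,d\nu\le1$. Together with (14), this bounds the prior integral of $I(f,\theta)^{1/4}$ over $\{K\le T\}\times\Theta_i$ by

$$e^{O(T)}\,e^{Li(T+1)/2}\,(3i/\eta_i)^q\le e^{O(iT)}.$$

By (8), (4) and (ii), the expected posterior mass of $\{d_n>M\delta_n,\ K\le T\}$ is at most

$$\sum_{i\le L}e^{O(iT)-M^2T/4}+\sum_{i>L}e^{O(iT)-ni/(2L)}.$$

This is $o(e^{-T})$ for large $M$, because $T=o(n)$.

For the remaining orders, note that every set $\mathcal A$ satisfies $\int\Pi(\mathcal A\mid y)^{3/2}m\,dy\le\int\Pi(\mathcal A\mid y)\,m\,dy=\pi(\mathcal A)$. Hölder's inequality for the measure $m\,dy$ therefore gives

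$$E\,\Pi(\mathcal A\mid y)\le I(g,\theta_0)^{1/3}\,\pi(\mathcal A)^{2/3}. \tag{16}$$

For $\mathcal A=\{K>T\}$, (13) bounds this by $e^{O(T)}n^{-4T}=o(e^{-T})$. The first assertion follows.

Now let $p(x\mid\theta)=e^{-\theta}p(e^{-\theta}x)$, where $p(x)\propto e^{-|x|^\gamma}$ and $\gamma\in\{1,2\}$. Choose units so that $\theta_0=0$. After rescaling $x$, the integral in (i) is $\int p\,e^{-2\lambda}$, with

$$\lambda(x)=-v+|x|^\gamma-e^{-\gamma v}|x-b|^\gamma,\qquad v=\theta'-\theta,\quad b=ae^{-\theta}.$$

Both $|v|$ and $|b|$ are at most $\zeta=\kappa e^{1-L}$, so $|\lambda(x)|$ is at most an absolute constant times $\zeta(1+|x|^\gamma)$. For large $L$, (15) bounds the integral by $1+O(\zeta^2)$, which gives (i).

For (ii), bound the wider of the two densities by its maximum. The integral is then at most $e^{-|\theta|/2}\sqrt{p(0)}\int\sqrt p\le2e^{-|\theta|/2}$, which suffices when $L\ge5$.

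Finally, write $P_{\theta,a}$ for the density $p(\cdot-a\mid\theta)$. Reflection about $a$ and the triangle inequality give

$$h(P_{\theta_0,0},P_{\theta_0,2a})\le2h(P_{\theta_0,0},P_{\theta,a}).$$

The left side is at least $h(P_{\theta_0,0},P_{\theta_0,a})$, since the standard Gaussian and Laplace affinities, $e^{-a^2/8}$ and $(1+|a|/2)e^{-|a|/2}$, decrease in $|a|$. The same argument applies with $\theta$ and $\theta_0$ exchanged. Each of the other two versions of $d_n$ is thus at most twice the version already treated. ∎

## 4. CONNECTION TO EARLIER PROOFS

The theorem invoked by McVinish *et al.* (2006) needs tests against Hellinger balls, a covering to combine the tests, a bound on the mass outside the covered set, and an event on which $m/p_g$ is not too small (Ghosal and van der Vaart, 2007). The proof of Theorem 1 keeps only the classical idea behind the last step, which is to restrict the integral defining $m$ to a neighbourhood and use convexity.

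The closest earlier arguments are those of Walker (2004) and Walker *et al.* (2007), extended to non-identically distributed data by Xing (2008). They cover the space by small cells, control the integrated likelihood on each cell, and sum powers of the prior masses. The integral (14) is a continuous counterpart of their sum of square roots. Because (8) compares two single systems, no cells or estimates for mixtures over cells are needed. Xing also obtains almost sure rates from a likelihood ratio moment of the same kind as (5), imposed around the truth.

Integrating the affinity against the prior is the device of Walker and Hjort (2001) for tempered posteriors. The symmetric kernel $\int p_fp_g/m$ occurs in the work of Eaton (1992) on admissibility. Inequality (16) is a form of the observation of Barron (1988) that sets of very small prior mass have small posterior mass. The step offered as new is the factorization leading to (8), combined with the use of (11) at both arguments.

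The theorem of Ghosal and van der Vaart measures prior mass in Kullback–Leibler neighbourhoods. The corresponding requirement on the noise is

$$\int p(x)\log\frac{p(x)}{p(x-a)}\,dx\le La^2\qquad\text{for }|a|\le1/L, \tag{17}$$

which follows from (5) by Jensen's inequality. The next result shows that the same prior calculations give the original conclusion under (17) alone. It uses upper envelopes, as in Barron *et al.* (1999) and Zhang (2006), but still needs no covering.

**Theorem 4.** In Theorem 1, replace (5) by (17). Then $E\int d_n^2(f,g)\,\Pi(df\mid y)=O(\delta_n^2)$, and (7) holds in probability.

PROOF. Pinsker's inequality gives $\|p-p(\cdot-a)\|_1=O(|a|)$. Hence $p$ has a version of bounded variation, which is used from now on. The envelope $\bar p(x)=\sup_{|a|\le US/n}p(x-a)$ exceeds $p(x)$ by at most the variation of $p$ on $[x-US/n,\,x+US/n]$. Therefore $\int\bar p=1+O(1/n)$.

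Define $\bar m$ as in (2), with $\bar p$ in place of $p$. Then $\int\bar m=(\int\bar p)^n=O(1)$. For a draw $f$ from the prior put $w=w_K(f,1/n)$. Restricting the integral defining $\bar m$ to the set $B$ of (10) gives $\bar m\ge w\,p_f$, and so

$$\frac{p_f}{m}\le\frac{p_g}{m}\left(\frac{\bar m}{p_g}\right)^{1/2}\left(\frac{p_f}{w\,p_g}\right)^{1/2}.$$

Multiply by $e^{nd_n^2(f,g)/2}$, integrate against $\pi$, and take expected logarithms. Jensen's inequality and (4) yield

$$\frac n2\,E\int d_n^2\,\Pi(df\mid y)\le E\log\frac{p_g}{m}+\frac12\log\int\bar m\,dy+\log\int w^{-1/2}\,d\pi.$$

The last two terms are $O(T)$, by the bound on $\int\bar m$ and (14). For the first, restrict $m$ to the set $B$ around $g$ with $k=s$ and $\eta=r$. Jensen's inequality and (17) bound that term by $-\log w_s(g,r)+O(s)=O(T)$. Markov's inequality now gives (7). ∎

## 5. EXAMPLE

This example shows that (a) cannot be read as the one-sided condition $\limsup g_j/\sigma_j<\infty$. Take standard Gaussian noise, $\sigma_j=e^{-j}$ and $g_j=-(j+1)^{-2}$. The one-sided condition holds, as does (b) with $\beta=1$. Let $u_t=1$ when $t$ is a positive perfect square, and $u_t=0$ otherwise.

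Inequality (11) with $k=\eta=1$ gives $I(g)\le e^{O(n)}$. The set

$$\mathcal A=\{f:|f_j|>n\sigma_j\text{ for some }j\le n\}$$

has prior mass at most $2(n+1)e^{-n^2/2}$. By (16), which holds equally for known noise, its posterior mass tends to zero in probability.

Put $J=\lceil2\log n\rceil$ and consider the times $t=l^2+J\le n$ with integer $l\ge J$. Their number is asymptotic to $\sqrt n$. At such a time only lags between $J$ and $n$ contribute to the output, and lag $J$ does contribute. The noise-free output of $g$ is therefore at most $-(J+1)^{-2}$. That of any $f\notin\mathcal A$ has absolute value at most $n\sum_{j\ge J}e^{-j}\le2/n$.

Outside $\mathcal A$, then, $d_n(f,g)$ is at least a positive constant times $n^{-1/4}(\log n)^{-2}$. Since $\epsilon_n=n^{-1/3}\log n$, conclusion (7) fails for $R_n=\log n$, even in probability.

## 6. CONCLUSION

Under (a), (b) and the noise condition (5), the rate of McVinish *et al.* (2006) follows from Hölder's inequality, convexity and a Gaussian integral. The argument also gives almost sure convergence and a smaller power of the logarithm. It extends to regular noise families with an unknown parameter, and a variant gives convergence in probability for known noise under (17). Inequality (8) uses no structure of the linear model, so it may shorten other proofs in which the prior mass of small neighbourhoods can be bounded at every point.
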